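# Learning from Interval Targets without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression in which each training label is replaced by an interval containing it. The main theorem of Pukdee, Ke and Gupta (2025) bounds the error of a Lipschitz hypothesis trained on such intervals. Its proof combines Rademacher complexity, a contraction lemma and an analysis of implicitly defined error buffers. We give a short proof that needs none of these. It compares the hypothesis directly with the sampled intervals and then applies the inequalities of Jensen and Markov. The conclusion is also stronger: the Rademacher assumption is removed, and the sampling term improves from $1/\sqrt n$ to $1/n$. Adding Hoeffding's lemma yields their agnostic bound, again with no complexity assumption.

## 1 Introduction

In many regression tasks, a range for the target is easier to obtain than its value. A learner can then penalize each prediction by its distance to the given range. One would like to know how close the resulting hypothesis is to the labels that were never observed.

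Pukdee et al. (2025) answered this question for Lipschitz hypotheses. Smoothness lets an interval at one input constrain the prediction at every other input, and together these constraints define a *reduced interval*. Their bound is the average width of the reduced intervals, plus a tolerance $\tau$, plus a sampling term proportional to a distribution-dependent quantity $\Gamma(\tau)$.

In this work, we observe that $\Gamma(\tau)$ controls generalization by itself. To place a prediction within $\tau$ of its reduced interval, two sample points suffice: one with a nearly optimal lower bound and one with a nearly optimal upper bound. The quantity $\Gamma(\tau)$ is the mean waiting time for the rarer of the two. So we only need to measure the inputs that are still waiting after $n$ draws, and this set does not depend on the hypothesis.

### 1.1 Summary of contributions

- First, we give an elementary proof of the main theorem of Pukdee et al. (2025), their Theorem 4.1. It consists of a pointwise inequality (Proposition 3.1) and one exponential moment (Lemma 3.2). It gives a faster rate under fewer assumptions (Theorem 4.1).
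- Second, we extend the method to their agnostic bound (Theorem 4.2). Our version holds for all hypotheses in any Lipschitz class simultaneously.

### 1.2 Related work

Cheng et al. (2023) proved consistency for regression with interval targets under realizability and a small ambiguity degree. Pukdee et al. (2025) obtained finite-sample bounds without the latter condition, and theirs is the only earlier proof of these bounds that we know. The reduced intervals, the gaps and $\Gamma$ are their definitions, and inequality (6) below is implicit in their work. We use none of their results.

Bounding a Lipschitz function between envelopes of cones goes back to McShane (1934). It is the basis of Lipschitz interpolation (Milanese and Novara, 2004), for which Huang et al. (2023) derive rates under bounded noise by covering arguments.

The measure of the inputs still waiting is a form of *missing mass*. Its expectation is bounded through coverings in the analysis of nearest neighbors (Shalev-Shwartz and Ben-David, 2014, Chapter 19) and by Berend and Kontorovich (2012). Closest to our strategy is Maurer (2022, Section 3.4), who bounds the risk of smooth functions with zero training loss by a tolerance plus a multiple of the missing mass. We follow this pattern with gaps in place of distances.

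Applying Jensen's inequality to an exponential moment, and then Markov's inequality, is a standard step in PAC-Bayesian proofs (e.g., Maurer, 2004). Our contribution is to take this step under a reweighted input distribution whose normalizing constant is exactly $\Gamma(\tau)$.

### 1.3 Preliminaries and notation

Let $\mathcal X$ be a subset of a separable normed space, $\mu$ the input distribution, and $f^*:\mathcal X\to\mathbb R$ the target. The error of a hypothesis is $\operatorname{err}(f)=\mathbb E_X|f(X)-f^*(X)|$, where $X\sim\mu$ is a fresh input. Every member of the class $\mathcal F$ is $m$-Lipschitz, and $\operatorname{OPT}=\inf_{g\in\mathcal F}\operatorname{err}(g)$. The setting is *realizable* if $f^*\in\mathcal F$. We write $a_+=\max(a,0)$ and fix $\delta\in(0,1)$.

**Interval targets.** We observe $n$ independent triples $z_i=(x_i,l_i,u_i)$ from a distribution $\mathcal D_I$ with input marginal $\mu$. Let $S$ be its support. We use only that $S$ is bounded, that it has probability one, and that $l\le f^*(x)\le u$ for all $(x,l,u)\in S$. The symbols $\Pr$ and $\mathbb E$ without a subscript refer to the sample.

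## 2 Known guarantees for the projection loss

For $z=(x',l,u)$, the **projection loss** $\pi(f,z)$ is the distance from $f(x')$ to $[l,u]$. The learner minimizes

$$\operatorname{err}_{\rm proj}(f)=\frac1n\sum_{i=1}^n\pi(f,z_i)$$

over $\mathcal F$. The guarantees are stated in terms of the following quantities.

**Definition 2.1 (Induced bounds and gaps).** For $z=(x',l,u)\in S$ and $x\in\mathcal X$, let

$$
\begin{aligned}
l_{z\to x}&=l-m\|x-x'\|, & l_{\mathcal D\to x}&=\sup_{z\in S}l_{z\to x}, & lg_{z\to x}&=l_{\mathcal D\to x}-l_{z\to x},\\
u_{z\to x}&=u+m\|x-x'\|, & u_{\mathcal D\to x}&=\inf_{z\in S}u_{z\to x}, & ug_{z\to x}&=u_{z\to x}-u_{\mathcal D\to x}.
\end{aligned}
$$

The reduced width is $w(x)=|u_{\mathcal D\to x}-l_{\mathcal D\to x}|$. With $Z\sim\mathcal D_I$, put

$$q_\tau(x)=\min\big\{\Pr\nolimits_Z(lg_{Z\to x}\le\tau),\ \Pr\nolimits_Z(ug_{Z\to x}\le\tau)\big\},\qquad \Gamma(\tau)=\mathbb E_X\big[1/q_\tau(X)\big].$$

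Pukdee et al. state their bounds for intervals determined by the input, and in that case these are exactly their quantities. Our proofs also allow random intervals.

The function $\Gamma$ is non-increasing and at least $1$. Bounds with $\Gamma(\tau)=\infty$ are vacuous, so **throughout, $\tau$ ranges over the positive numbers with $\Gamma(\tau)<\infty$**. For these, $q_\tau>0$ almost everywhere. By the triangle inequality, every gap lies in $[0,B]$, where

$$B=\sup_S u-\inf_S l+m\operatorname{diam}\{x:(x,l,u)\in S\}<\infty .$$

Pukdee et al. (2025) assume in addition that $\mathcal F$ has Rademacher complexity $O(1/\sqrt n)$. Their main theorem concerns the realizable setting. It provides constants $D,M$ such that, with probability at least $1-\delta$, every minimizer $f$ and every $\tau$ satisfy

$$\operatorname{err}(f)\le \mathbb E_X[w(X)]+\tau+\varepsilon_n\Gamma(\tau),\qquad \varepsilon_n=\frac D{\sqrt n}+M\sqrt{\frac{\ln(1/\delta)}n}.\tag{1}$$

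Without realizability, their Theorem 4.2 replaces (1) by

$$\operatorname{err}(f)\le \operatorname{OPT}+\mathbb E_X[w(X)]+2\tau+\big(\operatorname{err}_{\rm proj}(f)+\varepsilon_n+\operatorname{OPT}\big)\Gamma(\tau).\tag{2}$$

Their proof passes through the *expected* projection loss of $f$. They bound it by Rademacher uniform convergence, which rests on symmetrization and McDiarmid's inequality, followed by a contraction lemma. They then convert it into pointwise buffers defined by implicit equations, and estimate the solutions of those equations. We never need the expected projection loss of the learned hypothesis, so all of these steps drop out.

## 3 Properties of a hypothesis that fits the sample

We measure how well the sample constrains an input $x$ by the **sample gap**

$$G(x)=\max\Big\{\min_{i}lg_{z_i\to x},\ \min_i ug_{z_i\to x}\Big\}\in[0,B].$$

### 3.1 The sample gap controls the error

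**Proposition 3.1.** *If $f$ and $f^*$ are $m$-Lipschitz and $f(x_i)\in[l_i,u_i]$ for all $i$, then for every $x$,*

$$|f(x)-f^*(x)|\le w(x)+G(x).$$

*Proof.* An $m$-Lipschitz function that passes through the interval of $z$ takes a value in $[l_{z\to x},u_{z\to x}]$ at $x$. This applies to $f^*$ for every $z\in S$, and to $f$ for every $z_i$. Hence

$$f^*(x)\in[l_{\mathcal D\to x},\,u_{\mathcal D\to x}],\qquad f(x)\in[l_{\mathcal D\to x}-G(x),\ u_{\mathcal D\to x}+G(x)].\qquad\square$$

### 3.2 Few inputs have a large sample gap

By the definition of $\Gamma$, the following is a probability measure, and it does not depend on the sample:

$$\nu_\tau(dx)=\frac{\mu(dx)}{q_\tau(x)\,\Gamma(\tau)}.$$

**Lemma 3.2.** *For each $\tau$, with probability at least $1-\delta$,*

$$\mu\{G>\tau\}\le\frac{\Gamma(\tau)\ln(3/\delta)}{n}.$$

*Proof.* Fix $x$. If $G(x)>\tau$, then the sample has missed one of two sets, each of probability at least $q_\tau(x)$. Thus $\Pr(G(x)>\tau)\le 2e^{-nq_\tau(x)}$, and the variable $T(x)=nq_\tau(x)\,1[G(x)>\tau]$ satisfies $\mathbb E\,e^{T(x)}\le1+2=3$. By Jensen's inequality,

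$$\mathbb E\exp\Big(\frac{n\,\mu\{G>\tau\}}{\Gamma(\tau)}\Big)=\mathbb E\exp\Big(\int T\,d\nu_\tau\Big)\le\int\mathbb E\,e^{T}\,d\nu_\tau\le3 .$$

Markov's inequality gives the claim. $\square$

## 4 Main results

We combine these two facts to prove the main theorem, and then state its agnostic counterpart. Other losses are treated in Appendix C.

**Theorem 4.1 (Generalization bound, realizable setting).** *Let $\mathcal F$ be any class of $m$-Lipschitz functions containing $f^*$, and let $\mathcal D_I$ have bounded support. With probability at least $1-\delta$, for every minimizer $f$ of $\operatorname{err}_{\rm proj}$ and every $\tau$,*

$$\operatorname{err}(f)\le\underbrace{\mathbb E_X[w(X)]}_{(a)}+\underbrace{\tau+B\min\Big\{1,\frac{\Gamma(\tau)\ln(3/\delta)}n\Big\}}_{(b)}.\tag{3}$$

*In particular, (1) holds with $D=B\sqrt{\ln3}$ and $M=B$.*

*Proof.* Since $f^*$ has zero projection loss, every minimizer passes through all the sampled intervals. Proposition 3.1 gives $\operatorname{err}(f)\le\mathbb E_X[w]+\mathbb E_X[G]$.

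Write $b(\tau)$ for term (b). As $\mathbb E_X[G]\le\tau+B\mu\{G>\tau\}$, Lemma 3.2 gives $\Pr(\mathbb E_X[G]>b(\tau))\le\delta$ for each $\tau$. The function $b$ is deterministic. Taking a sequence along which it decreases to its infimum, we get $\Pr(\mathbb E_X[G]>\inf b)\le\delta$. This proves (3) for all $\tau$ at once.

Finally, since $\Gamma(\tau)\ge1$ and $\min\{1,t\}\le\sqrt t$,

$$\min\Big\{1,\frac{\Gamma(\tau)\ln(3/\delta)}n\Big\}\le\Gamma(\tau)\sqrt{\frac{\ln(3/\delta)}n}\le\Gamma(\tau)\,\frac{\sqrt{\ln 3}+\sqrt{\ln(1/\delta)}}{\sqrt n},\tag{4}$$

which yields (1). $\square$

**Interpretation.**

(a) This is the same irreducible term as in (1).

(b) For fixed $\tau$, the sampling term decays as $1/n$, even if $\mathcal F$ contains every $m$-Lipschitz function. The usual cost of dimension is carried by $\Gamma$. For example, with exact labels and a constant target, both gaps equal $m\|x-x'\|$ on the support. For uniform inputs on $[0,1]^d$ and small $\tau$, $\Gamma(\tau)$ is then of order $(m/\tau)^d$.

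**Theorem 4.2 (Generalization bound, agnostic setting).** *Let $\mathcal F$ be any class of $m$-Lipschitz functions, and let $\mathcal D_I$ have bounded support. With probability at least $1-\delta$, for every $f\in\mathcal F$ and every $\tau$,*

$$\operatorname{err}(f)\le\operatorname{OPT}+\mathbb E_X[w(X)]+2\tau+\Big(\operatorname{err}_{\rm proj}(f)+B\sqrt{\frac{\ln(3/\delta)}{2n}}+\operatorname{OPT}\Big)\Gamma(\tau).\tag{5}$$

*In particular, (2) holds with $D=B\sqrt{\ln3}$ and $M=B$.*

**Interpretation.** A hypothesis may now violate some sampled intervals, so one good sample point on each side is no longer enough. We instead count the good sample points and average under the same measures $\nu_\tau$. The proof is in Appendix B. Since $f$ need not be a minimizer, the bound also covers inexact training.

## 5 Conclusion

We proved the generalization bounds of Pukdee et al. (2025) by asking how well the sample constrains each input. This question does not involve the hypothesis, so no complexity measure is needed. A natural next step is to find an analogue of $\Gamma$ that reflects structure beyond smoothness.

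## References

- D. Berend and A. Kontorovich. The missing mass problem. *Statistics & Probability Letters*, 2012. arXiv:1111.2328.
- X. Cheng, Y. Cao, X. Li, B. An and L. Feng. Weakly supervised regression with interval targets. *ICML*, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- J. W. Huang, S. Roberts and J.-P. Calliess. Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039, 2023.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
- E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.
- M. Milanese and C. Novara. Set membership identification of nonlinear systems. *Automatica*, 40:957–975, 2004.
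- R. Pukdee, Z. Ke and C. Gupta. Learning from interval targets. *NeurIPS*, 2025. arXiv:2510.20925.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

## Appendix A. Limitations

Like (1) and (2), our bounds are informative only when $\Gamma(\tau)$ is moderate. The rate $1/n$ is for fixed $\tau$, and the rate after optimizing $\tau$ depends on how $\Gamma$ grows near zero. The constants in (1) and (2) are unspecified, and for a particular class our $D$ need not be smaller than one obtained from its Rademacher complexity.

## Appendix B. Proof of Theorem 4.2

We use Hoeffding's lemma (Hoeffding, 1963) in the following form. If $\hat p$ is the mean of $n$ independent Bernoulli($p$) variables, then $\mathbb E\,e^{\lambda(p-\hat p)}\le e^{\lambda^2/(8n)}$ for all real $\lambda$.

Define $\hat q_s(x)$ as $q_s(x)$ with the empirical distribution in place of $\mathcal D_I$, keeping the gaps unchanged. Let $\Delta_s=(q_s-\hat q_s)_+$, which vanishes for $s\ge B$. For $f\in\mathcal F$, let

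$$v_f(x)=\max\{0,\ l_{\mathcal D\to x}-f(x),\ f(x)-u_{\mathcal D\to x}\}.$$

**Step 1: A bound that holds for every sample.** For $z=(x',l,u)\in S$, we have $f(x)\ge f(x')-m\|x-x'\|\ge l_{z\to x}-\pi(f,z)$, and symmetrically from above. That is,

$$l_{\mathcal D\to x}-f(x)\le lg_{z\to x}+\pi(f,z),\qquad f(x)-u_{\mathcal D\to x}\le ug_{z\to x}+\pi(f,z).\tag{6}$$

If $v_f(x)=l_{\mathcal D\to x}-f(x)$, this gives

$$\pi(f,z)\ge\big(v_f(x)-lg_{z\to x}\big)_+=\int_0^{v_f(x)}1[lg_{z\to x}\le s]\,ds\qquad\text{for all }z\in S.$$

Otherwise the same holds with $ug$ in place of $lg$. We average over $z\sim\mathcal D_I$, using $\pi(f,z)\le|f(x')-f^*(x')|$, and separately over the sample:

$$\int_0^{v_f(x)}q_s(x)\,ds\le\operatorname{err}(f),\qquad\int_0^{v_f(x)}\hat q_s(x)\,ds\le\operatorname{err}_{\rm proj}(f).\tag{7}$$

Suppose $q_\tau(x)>0$. For $s\ge\tau$ we have $q_s\ge q_\tau$, and therefore

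$$1\le\frac{q_s}{q_\tau},\qquad 1\le\frac{\hat q_s}{q_\tau}+\frac{\Delta_s}{q_s}.$$

Integrating over $s\in[\tau,v_f(x)]$ and using (7), we obtain

$$v_f\le\tau+\frac{\operatorname{err}(f)}{q_\tau},\qquad v_f\le\tau+\frac{\operatorname{err}_{\rm proj}(f)}{q_\tau}+\int_\tau^\infty\frac{\Delta_s}{q_s}\,ds.\tag{8}$$

Both bounds are trivial if $v_f(x)\le\tau$.

Let $J=\{s\in(0,B]:\Gamma(s)<\infty\}$ and define

$$\xi=\int_J\int\Delta_s\,d\nu_s\,ds,$$

which depends on neither $f$ nor $\tau$. For $s\ge\tau$, we have $\mathbb E_X[\Delta_s/q_s]=\Gamma(s)\int\Delta_s\,d\nu_s$ and $\Gamma(s)\le\Gamma(\tau)$. So the last term of (8) has $\mu$-mean at most $\xi\,\Gamma(\tau)$.

For any $g\in\mathcal F$, we have $|f-g|\le w+v_f+v_g$ pointwise. Applying the first bound in (8) to $g$ and the second to $f$ gives

$$\operatorname{err}(f)\le\operatorname{err}(g)+\mathbb E_X[w]+2\tau+\big(\operatorname{err}_{\rm proj}(f)+\xi+\operatorname{err}(g)\big)\Gamma(\tau).\tag{9}$$

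Taking the infimum over $g$ replaces $\operatorname{err}(g)$ by $\operatorname{OPT}$.

**Step 2: Bounding $\xi$.** Each $\Delta_s(x)$ is at most the maximum of $0$ and two deviations of the form $p-\hat p$, one for each gap. Hence $\mathbb E\,e^{\lambda\Delta_s(x)}\le3e^{\lambda^2/(8n)}$ for $\lambda>0$.

If $J$ has length $|J|=0$, then $\xi=0$. Otherwise $\xi/|J|$ is an average of the $\Delta_s(x)$ under a fixed probability measure, so by Jensen's inequality it obeys the same moment bound. Since $|J|\le B$, Markov's inequality with $\lambda=4nt$ gives

$$\Pr(\xi>Bt)\le3e^{-2nt^2}.$$

Choosing $t=\sqrt{\ln(3/\delta)/(2n)}$ and substituting into (9) proves (5). The second inequality in (4) then gives (2). $\square$

## Appendix C. Other losses and constants

**General losses.** Let the loss be $\psi(|y-y'|)$, where $\psi$ is non-decreasing and vanishes exactly at $0$. Define the error and the projection loss accordingly. In the realizable setting, minimizers still pass through every sampled interval, so Proposition 3.1 bounds their error by $\mathbb E_X[\psi(w+G)]$. Here $w\le B$ almost surely. The proof of Theorem 4.1 then gives, with probability at least $1-\delta$ and for all $\tau$,

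$$\operatorname{err}(f)\le\mathbb E_X[\psi(w+\tau)]+\psi(2B)\,\frac{\Gamma(\tau)\ln(3/\delta)}n .$$

For $\psi(t)=t^p$ with $p\ge1$, applying Minkowski's inequality to $w+\tau+B\,1[G>\tau]$ gives instead

$$\operatorname{err}(f)^{1/p}\le\mathbb E_X[w^p]^{1/p}+\tau+B\min\Big\{1,\frac{\Gamma(\tau)\ln(3/\delta)}n\Big\}^{1/p}.$$

By (4), this implies the $L_p$ bound in Appendix E of Pukdee et al. (2025), with $D=B^p\sqrt{\ln3}$ and $M=B^p$.

**The constant $M$.** In the original proof, $M$ is a uniform bound on $\pi(f,z)$ over $f\in\mathcal F$ and $z\in S$. We do not need such a bound, but when it is available it can replace $B$ in both theorems. Indeed, taking the infimum over $z$ in (6) gives $v_f\le M$. We may therefore replace $G$ by $\min\{G,M\}$ in Proposition 3.1 and in the proof of Theorem 4.1. In Appendix B, we may restrict the integral in (8) and the set $J$ to $s\le M$. Thus (1) and (2) also hold with the original $M$ and with $D=M\sqrt{\ln3}$.
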